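# The generalization ability of logistic regression with filtered Markov sampling on corrupted log-concave mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether resampling a noisy training set, guided by the current model, can make logistic regression nearly as accurate as the best linear classifier. Suppose that the features in $\mathbb R^d$ follow a mixture of $k$ log-concave distributions and that the labels are arbitrary. The $n$ training examples form a uniformly ergodic Markov chain, and an adversary replaces a fraction $\eta$ of them. We give a Markov sampling algorithm whose output has, with high probability, misclassification error $O(k)(\mathrm{OPT}+\eta)+\tilde O(\tau kd^4/n)$. Here $\mathrm{OPT}$ is the error of the best linear classifier and $\tau$ is a mixing time. The components need not be separated. The running time is polynomial in $n,d,k$ and in the logarithm of a two-sided bound on the scales of the components. The sampler weights misclassified examples by a fourth-moment filter, and the logistic model is fitted to averages of the Markov samples. In contrast, at the population level, sampling by the loss alone can have error close to one on a mixture of two Gaussians with $\mathrm{OPT}$ close to zero.

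**Keywords:** logistic regression; Markov sampling; log-concave mixture; adversarial noise; generalization ability

## 1. Introduction

Logistic regression minimizes a convex loss, but it is judged by its misclassification error. On noisy data the two criteria can select very different classifiers. One remedy is to let a preliminary model choose the training examples and then to fit again. Following Xu et al. [1], Qian, Xiao and Hu [2] used a Markov chain for this purpose. Its acceptance probability is computed from the logistic loss, and examples rejected in one round may return in the next. They observed smaller errors than with independent sampling. Their bounds, however, concern the distribution that the chain samples. They do not say whether resampling brings the error on the original distribution close to $\mathrm{OPT}$, the error of the best linear classifier.

Guarantees relative to $\mathrm{OPT}$ have a long history. Frei et al. [3] bounded the error of logistic regression by about $\sqrt{\mathrm{OPT}}$ under regularity conditions, and Ji et al. [4] showed that this order can occur. Klivans et al. [5] combined outlier removal with averaging. Awasthi et al. [6] and Shen [7] obtained error proportional to the noise rate for hyperplanes through the centre of an isotropic log-concave distribution. For hyperplanes with an intercept and corrupted features, Diakonikolas et al. [8] obtained error $O(\eta)$ under the Gaussian distribution, and a bound of square-root type under log-concave distributions. For one log-concave distribution with arbitrary labels, Diakonikolas, Kane and Ma [9] obtained near-optimal error, and Zheng [10] obtained $O(\mathrm{OPT})+\varepsilon$ with a linear classifier.

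The features of a classification problem often form several clusters, and then their distribution is not log-concave. Talwar [11] and Shen [12] treated log-concave mixtures under a large-margin assumption. Estimating the mixture first is expensive: even for $k$ Gaussians, statistical query algorithms have complexity $d^{\Omega(k)}$ [13].

In this paper, we prove that a modified Markov sampling algorithm attains error $O(k)(\mathrm{OPT}+\eta)$ on mixtures of $k$ log-concave distributions, up to a sample error of order $1/n$ with logarithmic factors. The factor $O(k)$ is independent of the dimension and of the weights, positions and shapes of the components. Their scales enter only the running time, and only logarithmically. To our knowledge, no dimension-free factor was previously known in polynomial time for two general log-concave components. Nor was one known for a single general component when features are corrupted and the classifier has an intercept.

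Several ingredients are borrowed. Averages of misclassified examples were used against random label noise by Blum et al. [14] and Cohen [15], and a robust perceptron appears in [16]. Filtering comes from robust estimation [17]; fourth-moment certificates and filters appear in [18, 19]. Like Zheng [10], we obtain the certificates from an inequality of Letwin [20]. The update of the penalty matrix follows the rescaling methods of [21, 22]. Our main new step is Lemma 3. It shows that the errors of any linear model, if numerous, largely survive a filter whose threshold is only $O(k)$. No component has to be identified.

Section 2 fixes the setting. Section 3 constructs the estimator and proves the bounds. Section 4 lists the algorithm and compares it with sampling by the loss alone. Section 5 concludes.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences. For a positive semidefinite matrix $A$, we write $\|v\|_A=(v^TAv)^{1/2}$, and $A^+$ is the pseudo-inverse.

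### 2.1. Logistic regression model

Let $(X,Y)$ have distribution $\rho$ on $\mathbb R^d\times\{-1,1\}$. Put $D=d+1$ and $\tilde x=(1,x)\in\mathbb R^D$. The logistic loss is $\ell(t)=\ln(1+e^{-t})$, and $\sigma(t)=e^{-\ell(t)}$ is the sigmoid. The misclassification error of $w\in\mathbb R^D$ and the best linear error are

$$\mathcal R(w)=\Pr\{Yw\cdot\tilde X\le0\},\qquad \mathrm{OPT}=\inf_w\mathcal R(w).$$

For $0<\gamma<1$ we also use

$$\mathcal R_\gamma(w)=\Pr\{Yw\cdot\tilde X\le\gamma\|\tilde X\|\},\qquad \mathrm{OPT}_\gamma=\inf_{\|w\|=1}\mathcal R_\gamma(w).$$

Then $\mathrm{OPT}_\gamma$ decreases to $\mathrm{OPT}$ as $\gamma\to0$. The parameter $\gamma$ acts as a numerical precision, since the running time will be polynomial in $\ln(1/\gamma)$.

### 2.2. Uniformly ergodic Markov chains and corruption

**Definition 1.** *A Markov chain $Z_i=(X_i,Y_i)$, $i\ge0$, with kernel $P$ and stationary distribution $\rho$ is uniformly ergodic (a ueMC) if $\sup_z\|P^t(z,\cdot)-\rho\|_{TV}$ tends to zero geometrically. For $n\ge2$ and $0<\delta<1$, let $\tau$ be the least $t\ge1$ for which this supremum is at most $\delta/(4n)$.*

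Thus $\tau=O(\ln(n/\delta))$ for a fixed chain, and $\tau=1$ for independent examples. The initial state is arbitrary.

**Definition 2.** *A training set $\{(x_i,y_i)\}_{i=1}^n$ is $\eta$-corrupted if it differs from $\{Z_i\}_{i=1}^n$ in at most $\eta n$ positions.*

The replacements may depend on the whole sample, but not on the later random choices of the algorithm. This is the nasty noise model [23].

### 2.3. Log-concave mixtures

A distribution is *log-concave* if it has a log-concave density on an affine subspace. Point masses are included. We assume throughout Section 3 that $X$ follows a mixture of at most $k$ log-concave distributions. Nothing is assumed about $Y$ given $X$.

Log-concavity is preserved by affine maps and by conditioning on a convex set. A one-dimensional log-concave density with standard deviation $s$ is at most $1/s$ [24]. We also need the following result.

**Proposition 1** (Letwin [20, Theorem 1.2]; see [10, Section 3]). *If $\xi$ is log-concave with mean zero and identity covariance, then for every symmetric matrix $M$,*

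$$\operatorname{Var}(\xi^TM\xi)\le8\|M\|_F^2.\tag{2.1}$$

Klartag's theorem [25] gives (2.1) with $C\ln D$ in place of $8$. Using it instead would multiply the threshold $B$ below, and our error bounds, by $C\ln D$.

## 3. Bounds of generalization ability

In this section, we define the estimator, prove five lemmas and derive the main results.

### 3.1. Construction of the estimator

We use the following parameters, whose constants are not optimized:

$$B=4\cdot10^9k,\quad \lambda=4D,\quad T=\lambda^2,\quad H=\lceil11D\ln(2/\gamma)\rceil,\quad N=\lceil304BDTH/\delta\rceil.\tag{3.1}$$

**Definition 3.** *A test is a linear functional $\mathcal L$ on homogeneous quartic polynomials in $v\in\mathbb R^D$ such that $\mathcal L(q^2)\ge0$ for every quadratic form $q$.*

Tests have two properties.

- **(T1)** If $Q$ is a nonnegative quadratic form on symmetric matrices, then $\mathcal L(Q(vv^T))\ge0$. Indeed, $Q$ is a sum of squares of linear forms.
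- **(T2)** If $A_j\succeq0$ and $\sum_jA_j\preceq S$, then $\sum_j\mathcal L(\|v\|_{A_j}^4)\le\mathcal L(\|v\|_S^4)$. Indeed, $\|v\|_S^4-\sum_j\|v\|_{A_j}^4$ is a sum of products of two nonnegative quadratic forms, and each such product is a sum of squares.

For an index set $E$ and weights $u\in[0,1]^E$, put $S_u=\sum_{i\in E}u_i\tilde x_i\tilde x_i^T$ and

$$\kappa(u)=\sup\Big\{\sum_{i\in E}u_i\,\mathcal L\big((v\cdot\tilde x_i)^4\big):\ \mathcal L\text{ is a test},\ \mathcal L(\|v\|_{S_u}^4)\le1\Big\}.\tag{3.2}$$

This is a semidefinite program. Evaluation at a point is a test, so

$$\sum_{i\in E}u_i(v\cdot\tilde x_i)^4\le\kappa(u)\|v\|_{S_u}^4\quad\text{for all }v.\tag{3.3}$$

**Definition 4** (filter). *Let $|E|=m\ge1$. Start with $u_i=1$ on $E$ and repeat the following pass. Find a feasible test in (3.2) with value at least $\kappa(u)/2$, and put $s_i=\mathcal L((v\cdot\tilde x_i)^4)\ge0$. If $\sum_iu_is_i\le B/m$, return $u$. Otherwise replace each $u_i$ by $u_i(1-s_i/s_{\max})$, where $s_{\max}=\max\{s_i:u_i>0\}$.*

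Every update sets a positive weight to zero. The filter therefore stops after at most $m$ updates, and its output satisfies

$$\kappa(u)\le2B/m.\tag{3.4}$$

**Definition 5** (round). *A round at a model $w$ chooses the label $y$ for which*

$$E=\{i:y_i=y,\ yw\cdot\tilde x_i\le0\}$$

*is larger, and filters $E$. If $m=|E|=0$ or $\|u\|_1<m/10$, the algorithm halts. Otherwise it runs a Markov chain $i_1,\dots,i_N$, started from $\pi=u/\|u\|_1$. From state $i$, the chain proposes $j$ uniformly in $E$, moves there with probability $\min\{1,u_j/u_i\}$, and otherwise stays at $i$. The round returns $y$ and $\bar x=N^{-1}\sum_{r=1}^N\tilde x_{i_r}$.*

**Definition 6** (estimator). *Start with $A=I_D$ and perform $H$ epochs. In each epoch put $w_0=0$. For $t=1,\dots,T$, perform a round at $w_{t-1}$, put $\zeta_t=y\bar x/\|\bar x\|_{A^{-1}}$, and compute $w_t$ within $\|\cdot\|_A$-distance $1/(8\lambda)$ of the minimizer of*

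$$F_t(w)=\frac\lambda2\|w\|_A^2+\sum_{r=1}^t\ell(w\cdot\zeta_r).\tag{3.5}$$

*After the epoch, replace $A$ by $A+T^{-1}\sum_{t=1}^T\zeta_t\zeta_t^T$. Among all models at which a round was started, the estimator $\hat w$ is one with the fewest training errors.*

Every example in $E$ is misclassified by the current model. Hence

$$w_{t-1}\cdot\zeta_t\le0.\tag{3.6}$$

### 3.2. Main tools

For the analysis only, let $J\in\{1,\dots,k\}$ be the component that generates $X$. Given the chain, draw $J_1,\dots,J_n$ independently from the conditional distributions of $J$ given $X=X_i$. For a set $U$ of triples, write

$$p(U)=\Pr\{(X,Y,J)\in U\},\qquad \#U=|\{1\le i\le n:(X_i,Y_i,J_i)\in U\}|.$$

These counts refer to the sample before corruption.

**Lemma 1.** *Suppose $\tau\le n$, and fix $L$ families of sets, each of VC dimension at most $V\ge1$. With probability at least $1-\delta/2$, every set $U$ in these families satisfies*

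$$|\#U-np(U)|\le\frac{np(U)}{100}+\Gamma,\qquad \Gamma=C\tau\big(V\ln n+\ln(L/\delta)\big).\tag{3.7}$$

*Proof.* For $r=0,\dots,\tau-1$, consider the indices $r+\tau,r+2\tau,\dots$ up to $n$, and let $n_r$ be their number. By successive coupling, the corresponding triples are within total variation $n_r\delta/(4n)$ of an independent sample. These distances sum to at most $\delta/4$.

For an independent sample of size $n_r$, the relative Vapnik–Chervonenkis inequalities [26, Theorem 5.1] give, with probability at least $1-\delta'$ and uniformly over one family, a deviation of the count of at most

$$n_rp(U)/100+C\big(V\ln n+\ln(1/\delta')\big).$$

Take $\delta'=\delta/(4L\tau)$, apply a union bound and sum over $r$. The omitted indices $1,\dots,\tau-1$ change the deviation by at most $\tau$. □

**Lemma 2.** *Let $X'$ be log-concave in $\mathbb R^d$, let $z=(1,X')$, and put $\Sigma=\mathbb Ezz^T$. For every symmetric $M$,*

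$$\mathbb E(z^TMz)^2\le(\operatorname{tr}M\Sigma)^2+16\operatorname{tr}(M\Sigma M\Sigma).\tag{3.8}$$

*For every $v$ with $\|v\|_\Sigma>0$,*

$$\Pr\{|v\cdot z|\le\|v\|_\Sigma/20\}\le1/4.\tag{3.9}$$

*Proof.* Write $z=R(1,\xi)$, where $R$ is a matrix and $\xi$ is log-concave with mean zero and identity covariance, possibly of smaller dimension. Then $\Sigma=RR^T$. Put

$$M'=R^TMR=\begin{pmatrix}c&a^T\\a&M_0\end{pmatrix}.$$

The variable $z^TMz=c+2a\cdot\xi+\xi^TM_0\xi$ has mean $\operatorname{tr}M\Sigma$. By Proposition 1, its variance is at most

$$8\|a\|^2+16\|M_0\|_F^2\le16\|M'\|_F^2=16\operatorname{tr}(M\Sigma M\Sigma).$$

For (3.9), normalize $\|v\|_\Sigma=1$ and let $s$ be the standard deviation of $v\cdot z$. If $s\ge0.4$, the density is at most $2.5$, which gives the claim. If $s<0.4$, the mean exceeds $0.9$ in absolute value, and Chebyshev's inequality gives the bound $0.16/0.85^2<1/4$. □

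The next lemma is the main step. The filter may destroy some components, but it cannot destroy them all.

**Lemma 3.** *Let $\Omega\subset\mathbb R^d$ be convex. Assume (3.7) for all sets*

$$\{J=j,\ X\in\Omega,\ |q(X)|>t\},\qquad\{J=j,\ X\in\Omega,\ |q(X)|\le t\},\tag{3.10}$$

*where $j\le k$, $t\ge0$ and $q$ is a polynomial of degree at most two. Let $E$ and $I$ be index sets of sizes $m$ and $b$. Suppose that for every $i\notin I$ we have $x_i=X_i$, and $i\in E$ if and only if $X_i\in\Omega$. If*

$$m\ge100b\quad\text{and}\quad m\ge4000kD^2\Gamma,$$

*then the filter applied to $E$ returns weights with $\|u\|_1\ge m/10$.*

*Proof.* Put $n_j=n\Pr\{J=j,X\in\Omega\}$ and $G_j=\{i:J_i=j,X_i\in\Omega\}$. Call $j$ *heavy* if $n_j\ge m/(10k)$. Since $D\ge2$, a heavy $j$ satisfies

$$\Gamma\le\frac{n_j}{400D^2}\le\frac{n_j}{1600},\qquad0.98n_j\le|G_j|\le1.02n_j.\tag{3.11}$$

The other sets $G_j$ contain at most $0.101m+k\Gamma\le0.11m$ indices in total. Since $E\setminus I\subset\bigcup_jG_j$, we obtain

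$$\sum_{j\text{ heavy}}n_j\ge\frac{0.88m}{1.02}\ge0.86m.\tag{3.12}$$

Fix a heavy $j$. The distribution of $X$ given $J=j$ and $X\in\Omega$ is log-concave. Let $\Sigma_j$ be the second-moment matrix of $\tilde X$ under this distribution, and define

$$G_j^\circ=\{i\in G_j\setminus I:\ \tilde x_i\in\operatorname{range}\Sigma_j,\ \tilde x_i^T\Sigma_j^+\tilde x_i\le20D\}.$$

These sets are disjoint subsets of $E$. Under the conditional distribution, the range condition fails with probability zero. The last condition fails with probability at most $1/20$, by Markov's inequality. Both failures are sets of the form (3.10), so together they involve at most $1.01n_j/20+2\Gamma\le0.06n_j$ indices. Hence

$$|G_j^\circ|\ge0.92n_j-|G_j\cap I|.\tag{3.13}$$

We first bound the scores on $G_j^\circ$. Let $M$ be symmetric and put $h^2=\operatorname{tr}(M\Sigma_jM\Sigma_j)$. On $G_j^\circ$ we have $(\tilde x_i^TM\tilde x_i)^2\le400D^2h^2$. Apply (3.7) to the sets where this square exceeds $t$, and integrate over $0\le t\le400D^2h^2$. With (3.8) and (3.11), this gives

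$$\begin{aligned}\sum_{i\in G_j^\circ}(\tilde x_i^TM\tilde x_i)^2&\le1.01n_j\big[(\operatorname{tr}M\Sigma_j)^2+16h^2\big]+400D^2\Gamma h^2\\&\le n_j\big[1.01(\operatorname{tr}M\Sigma_j)^2+17.16h^2\big].\end{aligned}$$

Both ends are quadratic forms in $M$. At $M=vv^T$, both $(\operatorname{tr}M\Sigma_j)^2$ and $h^2$ equal $\|v\|_{\Sigma_j}^4$. By (T1), the scores in every pass therefore satisfy

$$\sum_{i\in G_j^\circ}s_i\le19n_j\,\mathcal L(\|v\|_{\Sigma_j}^4).\tag{3.14}$$

Call a heavy $j$ *intact* while $\sum_{i\in G_j^\circ}u_i\ge n_j/2$. Let $\|v\|_{\Sigma_j}>0$. By (3.7) and (3.9), at most $0.26n_j$ indices in $G_j^\circ$ have $|v\cdot\tilde x_i|\le\|v\|_{\Sigma_j}/20$. If $j$ is intact, the remaining indices carry weight at least $0.24n_j$. It follows that

$$\sum_{i\in G_j^\circ}u_i\tilde x_i\tilde x_i^T\succeq\frac{n_j}{2000}\Sigma_j,\qquad\text{and so}\qquad\sum_{j\text{ intact}}\frac{n_j}{2000}\Sigma_j\preceq S_u.$$

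By (T2) and the constraint in (3.2), $\sum_{j\text{ intact}}n_j^2\mathcal L(\|v\|_{\Sigma_j}^4)\le2000^2$. Combining this with (3.14) and $n_j\ge m/(10k)$, we find

$$\sum_{j\text{ intact}}\ \sum_{i\in G_j^\circ}u_is_i\le19\cdot\frac{10k}m\cdot2000^2\le\frac B{4m}.\tag{3.15}$$

An update takes place only when $\sum_iu_is_i>B/m$, and it removes weight $u_is_i/s_{\max}$ from index $i$. By (3.15), at most a quarter of the weight removed in an update comes from sets $G_j^\circ$ that are intact at its start.

Let $r_j$ be the total weight that $G_j^\circ$ loses in updates at whose start it is intact. The whole filter removes weight at most $m$, so $\sum_jr_j\le m/4$. At termination every heavy $j$ satisfies

$$r_j+\sum_{i\in G_j^\circ}u_i\ge|G_j^\circ|-n_j/2.$$

Indeed, if $j$ is still intact, the left side equals $|G_j^\circ|$. If it ceased to be intact, $r_j$ alone exceeds the right side. If it was never intact, the right side is negative. Summing over heavy $j$ and using (3.12) and (3.13), we conclude that

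$$m/4+\|u\|_1\ge0.42\cdot0.86m-0.01m\ge0.35m.\qquad□$$

**Lemma 4.** *Consider a round with $m\ge1$ and $\|u\|_1\ge m/10$. Let $I$ be an index set of size $b\le m/(32B)$. With probability at least $1-152BD/N$ over the Markov sample, the following holds for all $v\in\mathbb R^D$ simultaneously:*

$$v\cdot\tilde x_i\ge0\ \text{ for all }i\in E\setminus I\quad\Longrightarrow\quad v\cdot\bar x\ge0.$$

*Proof.* Let $v$ satisfy the premise. Put $g_i=v\cdot\tilde x_i$ and $\beta=2B/m$. Hölder's inequality gives

$$\sum u_ig_i^2\le\Big(\sum u_i|g_i|\Big)^{2/3}\Big(\sum u_ig_i^4\Big)^{1/3}.$$

By (3.3) and (3.4), therefore, $\sum u_i|g_i|\ge\beta^{-1/2}\|v\|_{S_u}$. By the Cauchy–Schwarz inequality, the indices in $I$ contribute at most $\sqrt b\,\|v\|_{S_u}$ to this sum. Since $b\beta\le1/16$,

$$\sum u_ig_i\ge(\beta^{-1/2}-2\sqrt b)\|v\|_{S_u}\ge\tfrac12\beta^{-1/2}\|v\|_{S_u}.$$

Put $\theta=\sum_i\pi_i\tilde x_i$ and $\Sigma=S_u/\|u\|_1$. Because $\|u\|_1\le m$, we obtain

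$$v\cdot\theta\ge(8B)^{-1/2}\|v\|_\Sigma.\tag{3.16}$$

The sampling chain is reversible with respect to $\pi$. On the support of $\pi$, its kernel satisfies $Q(i,j)\ge u_j/m\ge\pi_j/10$. Thus $Q=0.1\Pi+0.9Q'$, where every row of $\Pi$ is $\pi$ and the Markov kernel $Q'$ preserves $\pi$. Consequently $Q^t$ has norm at most $0.9^t$ on mean-zero functions in $L^2(\pi)$.

The vector $(\Sigma^+)^{1/2}(\tilde x_i-\theta)$ has mean zero and mean squared norm at most $D$ under $\pi$. Hence

$$\mathbb E\|\bar x-\theta\|_{\Sigma^+}^2\le\frac DN\Big(1+2\sum_{t\ge1}0.9^t\Big)=\frac{19D}N.$$

By Markov's inequality, $\|\bar x-\theta\|_{\Sigma^+}^2\le1/(8B)$ with probability at least $1-152BD/N$. This event does not depend on $v$. Since $\bar x-\theta$ lies in the range of $\Sigma$, the event implies $|v\cdot(\bar x-\theta)|\le(8B)^{-1/2}\|v\|_\Sigma$. Now apply (3.16). □

**Lemma 5.** *Let $\|w^*\|=1$ and $\mathcal B=\{v:\|v-w^*\|\le\gamma\}$. It is impossible to complete all $H$ epochs with $v\cdot\zeta_t\ge0$ for every $v\in\mathcal B$ in every round.*

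*Proof.* Suppose otherwise, and consider one epoch. Let $w_t^\circ$ be the exact minimizer of $F_t$, with $w_0^\circ=0$. By (3.6) and $\|\zeta_t\|_{A^{-1}}=1$, we have $w_{t-1}^\circ\cdot\zeta_t\le1/(8\lambda)$. For any $w$, put $a=\|w-w_{t-1}^\circ\|_A$. Strong convexity and the inequality $\ell(s)\ge\ln2-s/2$ give

$$F_t(w)\ge F_{t-1}(w_{t-1}^\circ)+\frac\lambda2a^2+\ln2-\frac a2-\frac1{16\lambda}\ge F_{t-1}(w_{t-1}^\circ)+\ln2-\frac3{16\lambda}.$$

Therefore

$$\frac\lambda2\|w_T^\circ\|_A^2\le F_T(0)-F_T(w_T^\circ)\le\frac{3T}{16\lambda}.$$

As $T=\lambda^2$, we get $\|w_T^\circ\|_A\le2/3<\ln2$. In particular, $\sigma(-w_T^\circ\cdot\zeta_t)\ge1/3$ for all $t$. The first-order condition for (3.5) is

$$\lambda Aw_T^\circ=\sum_{t=1}^T\sigma(-w_T^\circ\cdot\zeta_t)\,\zeta_t.$$

For $v\in\mathcal B$ we have $0\le v\cdot\zeta_t\le\|v\|_A$. Taking the inner product with $v$ yields $\sum_tv\cdot\zeta_t\le2\lambda\|v\|_A$, and hence

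$$\frac1T\sum_{t=1}^T(v\cdot\zeta_t)^2\le\frac2\lambda\|v\|_A^2=\frac1{2D}\|v\|_A^2.$$

The update of $A$ thus multiplies $\|v\|_A^2$ by at most $1+1/(2D)$. It at least doubles $\det A$, because $T^{-1}\sum_tA^{-1/2}\zeta_t\zeta_t^TA^{-1/2}$ is positive semidefinite with trace one.

Initially $\|v\|\le2$ on $\mathcal B$. After $H$ epochs, $\mathcal B$ lies in the ellipsoid $\{v:\|v\|_A\le2e^{H/(4D)}\}$, and $\det A\ge2^H$. Comparing volumes gives

$$\gamma^D\le2^De^{H/4}2^{-H/2}.$$

Since $(\ln2)/2-1/4>1/11$, this contradicts (3.1). □

### 3.3. Main results

**Theorem 1.** *Let $X$ follow a mixture of at most $k$ log-concave distributions, with arbitrary labels. Let the training set be an $\eta$-corrupted ueMC sample with stationary distribution $\rho$. For any $0<\gamma,\delta<1$, with probability at least $1-\delta$,*

$$\mathcal R(\hat w)\le Ck\left(\mathrm{OPT}_\gamma+\eta+\frac{\tau D^4\ln(n/\delta)}n\right).\tag{3.17}$$

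*The estimator is computed in a number of real-arithmetic operations polynomial in $n,d,k,1/\delta$ and $\ln(2/\gamma)$.*

*Proof.* We may assume $k,\tau\le n$, since otherwise the bound is trivial. Fix a unit vector $w^*$ with $\mathcal R_\gamma(w^*)\le\mathrm{OPT}_\gamma+1/n$. For each model $w$ and label $y$, define the convex set

$$\Omega_{w,y}=\{x:\ yw^*\cdot\tilde x>0,\ yw\cdot\tilde x\le0\}.$$

Apply Lemma 1 to the following sets:

- the sets (3.10) with $\Omega=\Omega_{w,y}$, for all $w$ and $y$;
- the error sets $\{Yw\cdot\tilde X\le0\}$, for all $w$;
- the single set $\{Yw^*\cdot\tilde X\le\gamma\|\tilde X\|\}$.

For fixed $j$ and $y$, a set of the first kind is defined by at most four polynomial inequalities of degree at most two. We can therefore take $L=O(k)$ and $V=O(D^2)$, so that $\Gamma\le C\tau D^2\ln(n/\delta)$. Assume from now on that (3.7) holds for all these sets. This event is uniform in $w$, so it covers the models chosen by the algorithm.

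Let $I$ consist of the replaced indices and those with $Y_iw^*\cdot\tilde X_i\le\gamma\|\tilde X_i\|$. Then

$$b=|I|\le\eta n+1.01n\mathcal R_\gamma(w^*)+\Gamma.\tag{3.18}$$

Put $m_0=32Bb+4000kD^2\Gamma$, and consider a round at $w$ with label $y$ and $m\ge m_0$.

For $i\notin I$, the example is unchanged and $y_i$ is the sign of $w^*\cdot\tilde X_i$. Thus $i\in E$ if and only if $X_i\in\Omega_{w,y}$. Lemma 3 shows that the round does not halt.

Moreover, $yv\cdot\tilde x_i>0$ for all $i\in E\setminus I$ and all $v$ in the ball $\mathcal B$ of Lemma 5. Apply Lemma 4 to the vectors $yv$. Conditionally on the data and on earlier rounds, with probability at least $1-\delta/(2TH)$,

$$v\cdot\zeta_t\ge0\quad\text{for all }v\in\mathcal B.$$

There are at most $TH$ rounds. Except on a further event of probability $\delta/2$, this inequality holds in every round with $m\ge m_0$.

By Lemma 5, some round must then have $m<m_0$. The model at which it starts has at most $2m_0$ training errors, and so does $\hat w$. Before corruption, $\hat w$ has at most $2m_0+\eta n$ errors. By (3.7),

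$$0.99n\mathcal R(\hat w)\le2m_0+\eta n+\Gamma.$$

Substituting (3.18) proves (3.17). The operations are counted in Section 4.1. □

**Theorem 2.** *In the setting of Theorem 1, suppose that every component has $\mathbb E\|X\|^2\le\Lambda^2$ and covariance at least $\Lambda^{-2}I_d$, where $\Lambda\ge1$. Take $\gamma=(\Lambda n)^{-4}$. With probability at least $1-\delta$,*

$$\mathcal R(\hat w)\le Ck\left(\mathrm{OPT}+\eta+\frac{\tau D^4\ln(n/\delta)}n\right).\tag{3.19}$$

*The running time is polynomial in $n,d,k,1/\delta$ and $\ln\Lambda$.*

*Proof.* Let $w=(a,w')$ be a unit vector with intercept $a$. Then

$$\mathcal R_\gamma(w)-\mathcal R(w)\le\Pr\{\|\tilde X\|>\gamma^{-1/2}\}+\Pr\{|w\cdot\tilde X|\le\gamma^{1/2}\}.$$

We bound both terms in each component, using $\gamma\le1/16$. The first is at most $2\Lambda\gamma^{1/2}\le\Lambda\gamma^{1/4}$.

If $\|w'\|\ge\gamma^{1/4}$, the density of $w\cdot\tilde X$ is at most $\Lambda\gamma^{-1/4}$, so the second term is at most $2\Lambda\gamma^{1/4}$. Otherwise $|a|\ge\sqrt3/2$, and the second event forces $|w'\cdot X|\ge1/2$. Markov's inequality gives the same bound.

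Thus $\mathrm{OPT}_\gamma\le\mathrm{OPT}+3/n$, and Theorem 1 applies. □

In particular, $\tilde O(kd^4/\varepsilon)$ independent examples suffice for error $Ck(\mathrm{OPT}+\eta)+\varepsilon$. This sample size does not depend on $\Lambda$.

The argument also covers $K$ classes; see [27] for earlier bounds with Gaussian features and arbitrary labels. For a matrix $W$ with rows $W_1,\dots,W_K\in\mathbb R^D$, put

$$g_W(x,y)=\min_{a\ne y}(W_y-W_a)\cdot\tilde x.$$

Define $\mathcal R(W)$ and $\mathrm{OPT}_\gamma$ as before, with $g_W(X,Y)$ in place of $Yw\cdot\tilde X$ and with the Frobenius norm.

**Theorem 3.** *Under the assumptions of Theorem 1, with labels in $\{1,\dots,K\}$, one can compute in time polynomial in $n,d,k,K,1/\delta,\ln(2/\gamma)$ a matrix $\hat W$ such that, with probability at least $1-\delta$,*

$$\mathcal R(\hat W)\le CkK^2\left(\mathrm{OPT}_\gamma+\eta+\frac{\tau K^2D^4\ln(n/\delta)}n\right).$$

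*Proof.* We may assume $k,K,\tau\le n$. In a round at $W$, choose the pair $y\ne a$ for which

$$E=\{i:y_i=y,\ (W_y-W_a)\cdot\tilde x_i\le0\}$$

is largest. Filter and sample as before, and use $(e_y-e_a)\bar x^T\in\mathbb R^{KD}$ in place of $y\bar x$. In (3.1), Definition 6 and Lemma 5, replace $D$ by $KD$ and $\gamma$ by $\gamma/2$. Inequality (3.6) still holds.

Choose $W^*$ and $I$ as in Theorem 1. Lemma 3 applies with the convex set

$$\Omega=\{x:g_{W^*}(x,y)>0,\ (W_y-W_a)\cdot\tilde x\le0\}.$$

For fixed $y$, this is a fixed set intersected with one variable halfspace. The sets (3.10) thus form $O(kK)$ families of VC dimension $O(D^2)$. On $r$ examples, the errors of $W$ are determined by the signs of at most $rK$ linear functions of $KD$ variables. The error sets therefore have VC dimension $O(KD\ln K)$. Hence Lemma 1 holds with $\Gamma\le C\tau K^2D^2\ln(n/\delta)$.

Every matrix within distance $\gamma/2$ of $W^*$ classifies all examples outside $I$ correctly. Lemma 4, applied to the difference of its rows $y$ and $a$, and Lemma 5 again yield a round with $m<m_0$. Its model has at most $K^2m_0$ training errors. The proof ends as for Theorem 1. □

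## 4. Markov sampling and its learning performance

In this section, we list the algorithm, count its operations and discuss why the loss alone does not suffice.

### 4.1. Markov sampling algorithm

**The filtered Markov sampling algorithm for logistic regression**

**Input:** the training set, $k$, $\gamma$, $\delta$. **Output:** $\hat w$.

- **Step 1.** Set the parameters by (3.1), and put $A=I_D$.
- **Step 2.** Put $w=0$ and $t=1$.
- **Step 3.** Record $w$. Form the larger of its two sets of training errors, and filter it by Definition 4. If $m=0$ or $\|u\|_1<m/10$, go to Step 7.
- **Step 4.** Draw a Markov sample of size $N$ with acceptance probability $\min\{1,u_j/u_i\}$, and form $\zeta_t$ from its average.
- **Step 5.** Fit $w$ by (3.5). If $t<T$, increase $t$ and return to Step 3.
- **Step 6.** Update $A$ as in Definition 6. If fewer than $H$ epochs are complete, return to Step 2.
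- **Step 7.** Return the recorded model with the fewest training errors.

There are at most $TH=O(D^3\ln(2/\gamma))$ rounds. Each uses at most $n+1$ semidefinite programs, $N$ chain steps and one logistic fit.

To solve (3.2), restrict to the range of $S_u$ and choose coordinates in which $S_u$ is the identity. The feasible set then depends only on the rank. It is polynomially bounded and contains a ball of radius $D^{-O(1)}$ around the test that takes half the average over the unit sphere. That test also shows that the optimum is at least $D^{-O(1)}$ times the norm of the objective. A factor-two solution can therefore be found in polynomial time.

In the norm $\|\cdot\|_A$, the function (3.5) has condition number at most $1+T/(4\lambda)=1+D$. Gradient descent reaches the required accuracy in polynomial time.

If $k$ is unknown, one can run the algorithm for all powers of two up to $2n$ and keep the model with the fewest training errors. The bound (3.17) persists, because its proof needs only one candidate with few training errors.

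### 4.2. Comparison with sampling by the loss alone

The basic acceptance ratio in [2] is $e^{-\ell(y'w\cdot\tilde x')}/e^{-\ell(yw\cdot\tilde x)}$. A Metropolis chain with this ratio and proposals from $\rho$ has stationary distribution

$$\pi_w(dx,dy)\propto\sigma(yw\cdot\tilde x)\,\rho(dx,dy).$$

We leave aside the auxiliary acceptance rules of [2] and consider the population iteration

$$w^{(0)}=0,\qquad w^{(t+1)}=\arg\min_w\big\{\mathbb E_{\pi_{w^{(t)}}}\ell(Yw\cdot\tilde X)+\lambda_t\|w\|^2\big\},\quad\lambda_t\ge0.\tag{4.1}$$

The first iterate is ordinary logistic regression.

**Proposition 2.** *For every $0<\alpha<1/2$, there is a distribution whose features are a mixture of two Gaussians, with $\mathrm{OPT}\le\alpha$, such that $\mathcal R(w^{(t)})=1-\alpha$ for all $t\ge1$ and all choices of $\lambda_t$.*

*Proof.* Let $G$ be standard normal. Put $(X,Y)=(\alpha G,\operatorname{sgn}G)$ with probability $1-\alpha$, and $(X,Y)=(G,-\operatorname{sgn}G)$ otherwise. The classifier $\operatorname{sgn}x$ has error $\alpha$.

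Suppose that $w^{(t)}=(0,a)$ with $a\le0$. Then $\pi_{w^{(t)}}$ is invariant under $(x,y)\mapsto(-x,-y)$. Both labels have positive density almost everywhere, so the minimizer in (4.1) exists and is unique. By the symmetry, its intercept is zero.

The weight $\sigma(aYX)$ is at most $1/2$ on the first component and at least $1/2$ on the second. Hence

$$\mathbb E_\rho[\sigma(aYX)YX]\le\tfrac12\big((1-\alpha)\alpha-\alpha\big)\mathbb E|G|<0.$$

At zero, the objective therefore has a positive derivative with respect to the slope. So $w^{(t+1)}$ has a negative slope and error $1-\alpha$. The claim follows by induction. □

The two labels have equal mass in every iteration of this example, so equal class quotas do not change the conclusion.

### 4.3. Explanation of learning performance

Apart from noise, the errors of a linear model within one class fill a convex region, bounded by the model and by a good classifier. Their average is another error of the model, and the good classifier labels it correctly. A few distant examples can spoil this average, even when their loss is small. After filtering, no small group of examples has that much influence. The weights are reset in every round, so an eliminated example can return, as in [2]. This prevents the losses of correct examples from accumulating over the rounds.

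The gain comes from the stationary distribution of the sampler, rather than from dependence between its states. The proof also works with the exact mean $\theta$ in place of $\bar x$. Likewise, the logistic fits serve as a cutting-plane method, and only Lemma 5 uses their form.

Some dependence on $k$ is unavoidable. Any set of $k$ rational labelled points gives a mixture of $k$ point masses, for which $\mathrm{OPT}_\gamma=\mathrm{OPT}$ with $\ln(1/\gamma)$ polynomial in the input length. Approximating the least number of errors of a halfspace within any constant factor is NP-hard [28]. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm that outputs a linear classifier, with running time as in Theorem 1, can replace the factor $Ck$ multiplying $\mathrm{OPT}_\gamma$ by an absolute constant.

## 5. Conclusions

We have shown that resampling guided by the current model can bring a logistic model within a factor $O(k)$ of $\mathrm{OPT}+\eta$, up to a sample error $\tilde O(\tau kd^4/n)$, when the features follow a mixture of $k$ log-concave distributions. The labels may be arbitrary and the training examples may form a corrupted ueMC. The running time is polynomial, with polylogarithmic dependence on the scales of the components. The sampling weights use fourth moments as well as the loss, and Proposition 2 shows that the basic loss-based rule can fail for two components. The results are theoretical: the constants are large, and we report no experiments. The best possible growth of the factor in $k$, and of the sample size in $d$, remain open.
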